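\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\def\rr{\mathbb{R}}
\def\qq{\mathbb{Q}}
\def\ff{\mathbb{F}}
\def\A{\mathfrak{A}}
\def\D{\mathcal{D}}
\def\E{\mathcal{E}}
\def\PP{\mathbf{P}}
\def\sv{\rightsquigarrow}
\DeclareMathOperator{\Lin}{Lin}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\id}{id}

\title{\bf The Maximal Extensions of Quasi Differential Quotients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
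\maketitle

\begin{abstract}
We determine how far the calculus of Quasi Differential Quotients ($QDQ$s) can be enlarged without losing the product rule, the chain rule or the open mapping property. We construct infinitely many pairwise incompatible extensions, one for each Morava $K$-theory, rational and mod $p$ cohomology included. Each satisfies a non-punctured open mapping theorem, an inverse function theorem and a set-separation theorem. We then prove that the list is complete. Every theory of quotient type is contained in one of ours. On closed semialgebraic maps and convex differentials, the same holds for every theory that contains the $QDQ$s and obeys the three rules. We also classify the maximal classes of set-valued maps for which Brouwer's theorem holds, and show that no extension of $QDQ$s captures Mordukhovich's openness criterion.
\end{abstract}

\section{INTRODUCTION}

One can differentiate a set-valued map $F$ at $(0,0)$ by asking that, on each small ball $B_\delta$,
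$$L\cdot x+h\in F(x),$$
where $L$ is close to a fixed compact set $\Lambda$ of linear maps, $h=o(\delta)$, and the pair $(L,h)$ depends on $x$ in a regular way. If ``regular'' means continuous, one obtains the Quasi Differential Quotients ($QDQ$s) of Palladino and Rampazzo \cite{PR}, whose calculus was developed by Angrisani and Rampazzo \cite{AR}. If it means Cellina continuously approximable, one obtains Sussmann's Approximate Generalized Differential Quotients ($AGDQ$s) \cite{S08}. Both notions belong to Sussmann's program \cite{S00,S02,S08}, in which Maximum Principles are derived from any theory of differentiation having a {\it product rule}, a {\it chain rule} and an {\it open mapping property}. A larger theory gives a stronger Maximum Principle, so one would like to know the largest ones.

In this paper we find them. They are indexed by the Morava $K$-theories $\kappa$ of stable homotopy theory, which play the role of a {\it characteristic}. The corresponding differentials, called $\kappa$-$DQ$s, extend $QDQ$s. Different characteristics cannot coexist in one theory, so there is no single largest theory. We prove that the list is complete in two senses.
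\begin{itemize}
\item Let ``regular'' refer to any family of upper semicontinuous maps which contains the continuous maps and is closed under products and compositions. If the resulting theory has the open mapping property, then there is a $\kappa$ such that all its differentials are $\kappa$-$DQ$s (Theorem \ref{classes}). Here $F$ and $\Lambda$ are arbitrary.
\item Let a theory be defined in any way at all, provided it contains the $QDQ$s and obeys the three rules. Then there is a $\kappa$ such that, whenever $\Lambda$ is a differential of a map with closed semialgebraic graph, the convex hull of $\Lambda$ is a $\kappa$-$DQ$ of that map (Theorem \ref{main}, our main result).
\end{itemize}
The relation between $QDQ$s and the constructions of Clarke and Mordukhovich was proposed for investigation in \cite{AR}. Bressan \cite{Br} had shown that Clarke cones and Boltyanski cones cannot be used together in a set-separation argument, and \cite{MPR} gives conditions under which a Clarke cone is a $QDQ$ cone. We exhibit a Lipschitz semialgebraic map which satisfies Mordukhovich's criterion \cite{Mo} and has no surjective differential in {\it any} theory as above. We also find that the non-punctured open mapping theorem does hold for $AGDQ$s, contrary to what is stated in \cite{PR,AR}.

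Several ingredients are known. Many classes of set-valued maps satisfy Brouwer's theorem, for instance the acyclic and the approximable ones \cite{EM,Go}, and such classes have been axiomatized (see \cite{Pa}). Requiring a graph to project essentially onto its domain, in ordinary homology, is the idea behind Mertens' stable sets \cite{Me} and the spanning property of Simon, Spie\.z and Toru\'nczyk (see \cite{SSST}). The deep input is the nilpotence theorem of Devinatz, Hopkins and Smith \cite{DHS,HS}, which we use as a black box. As far as we know, earlier work constructs or compares particular differentiation theories, and gives no upper bound valid for all of them.

The paper is organized as follows. Section 2 contains the definitions, the calculus rules and the topological tools. In Section 3 we prove the open mapping and set-separation theorems and their converse. Section 4 gives examples, which show that every characteristic is needed. Section 5 deals with arbitrary differentiation theories.

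\section{DEFINITIONS AND BASIC PROPERTIES}

We write $B_r$ and $\mathring B_r$ for the closed and open balls of radius $r$ centered at $0$. After a translation, all differentials are taken at $(0,0)$. Direction sets are assumed closed, and when no direction is mentioned it is the whole space. Continuous maps defined on closed subsets of a Euclidean space are tacitly extended by Tietze's theorem.

\subsection{Differential quotients over a class}

We call $A:\rr^n\sv\rr^m$ {\it upper semicontinuous} (usc) if its graph $\Gr A$ is closed and $A$ is bounded on bounded sets. Equivalently, the projection $\pi_A:\Gr A\to\rr^n$ is proper.

\begin{definition}
A {\it class} is a family $\A$ of usc maps between Euclidean spaces which contains all continuous single-valued maps and is closed under compositions and Cartesian products. It has the {\it fixed point property} if, for every $\Phi:\rr^n\sv\rr^n$ in $\A$ with bounded range, there is an $x$ with $x\in\Phi(x)$.
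\end{definition}

Together with $A$, a class contains the map $x\mapsto\{x\}\times A(x)$. Hence intermediate variables can be retained in compositions.

\begin{definition}\label{dq}
Let $\A$ be a class, $F:\rr^n\sv\rr^m$ any set-valued map, and $\Gamma\subseteq\rr^n$. A nonempty compact set $\Lambda\subset\Lin(\rr^n,\rr^m)$ is an {\it $\A$-Differential Quotient ($\A$-$DQ$) of $F$ in the direction of $\Gamma$} if there is a modulus\footnote{That is, a nonnegative nondecreasing function with $\rho(0^+)=0$.} $\rho$ with the following property. For every small $\delta>0$ there is a map $A_\delta:\rr^n\sv\Lin(\rr^n,\rr^m)\times\rr^m$ in $\A$ such that
$$d(L,\Lambda)\le\rho(\delta),\qquad |h|\le\delta\rho(\delta),\qquad Lx+h\in F(x)$$
whenever $x\in B_\delta\cap\Gamma$ and $(L,h)\in A_\delta(x)$.
\end{definition}

For the class of continuous maps this is the definition of $QDQ$. Thus a $QDQ$ is an $\A$-$DQ$ for every $\A$. In particular, so is $\{DF(0)\}$ if $F$ is continuous, $F(0)=0$, and $F$ is differentiable at $0$.

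\subsection{Basic properties}

The notion of $\A$-$DQ$ is plainly local. The first two rules below are proved as in \cite{AR}.

\begin{proposition}\label{calculus}
Let $\A$ be a class, and let $\Lambda_F,\Lambda_G$ be $\A$-$DQ$s of $F,G$ in the directions of $\Gamma_F,\Gamma_G$.
\begin{enumerate}
\item {\rm[Product rule]} $\Lambda_F\times\Lambda_G$ is an $\A$-$DQ$ of $(x,x')\mapsto F(x)\times G(x')$ in the direction of $\Gamma_F\times\Gamma_G$.
\item {\rm[Chain rule]} If $F(\Gamma_F)\subseteq\Gamma_G$, then $\Lambda_G\circ\Lambda_F$ is an $\A$-$DQ$ of $G\circ F$ in the direction of $\Gamma_F$.
\end{enumerate}
Moreover, for any $F:\rr^n\sv\rr^m$:
\begin{enumerate}
\setcounter{enumi}{2}
\item {\rm[Convex differentials]} A nonempty compact convex set $C$ is an $\A$-$DQ$ of $F$ if and only if, for every $\varepsilon>0$ and all sufficiently small $\delta$, there is $E\in\A$ such that
$$y\in F(x)\quad\text{and}\quad d(y,Cx)\le\varepsilon\delta\qquad\text{for all }x\in B_\delta,\ y\in E(x).$$
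\end{enumerate}
\end{proposition}

\begin{proof}
For 1), take the product of the two maps $A^F_\delta$ and $A^G_\delta$. For 2), choose $M$ such that $|Lx+h|\le M\delta$ for small $\delta$, $x\in B_\delta\cap\Gamma_F$ and $(L,h)\in A^F_\delta(x)$. The map
$$x\mapsto\big\{(L'L,\;L'h+h'):\ (L,h)\in A^F_\delta(x),\ (L',h')\in A^G_{M\delta}(Lx+h)\big\}$$
belongs to $\A$. It satisfies Definition \ref{dq} with a constant multiple of $\rho^F(\delta)+\rho^G(M\delta)$ as modulus.

In 3), necessity follows by taking $E(x):=\{Lx+h:(L,h)\in A_\delta(x)\}$. For sufficiency, let $L(x,y)$ be the unique minimizer over $C$ of $|y-Lx|^2+\tau\operatorname{tr}(L^TL)$, where $\tau>0$. It depends continuously on $(x,y)$. If $\tau$ is small, then $|y-L(x,y)x|\le d(y,Cx)+\varepsilon\delta$ for all $(x,y)$. Hence the map
$$A_\delta(x):=\big\{\big(L(x,y),\,y-L(x,y)x\big):y\in E(x)\big\}$$
is in $\A$, and on $B_\delta$ it satisfies $L\in C$, $|h|\le2\varepsilon\delta$ and $Lx+h\in F(x)$. It remains to let $\varepsilon$ tend to $0$ slowly enough as $\delta\to0$.
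\end{proof}

By 1) and 2), $\A$-$DQ$s also obey the rules for sums and pointwise products, and can be defined on $C^1$ manifolds through charts.

\subsection{Characteristics}

By a {\it characteristic} we mean one of the following cohomology theories: rational cohomology, denoted by $\qq$; the Morava $K$-theory $K(p,\nu)$, for a prime $p$ and $1\le\nu<\infty$; and mod $p$ cohomology, denoted by $K(p,\infty)$. Let $\PP$ be the set of all characteristics. For each $p$ we regard $K(p,1),K(p,2),\dots$ as a sequence converging to $K(p,\infty)$. We make $\PP$ the one-point compactification, by the point $\qq$, of the disjoint union of these convergent sequences.\footnote{This is the spectrum of the category of finite spectra \cite{Ba}, with its constructible topology.} In particular, $\PP$ is compact.

Each $\kappa\in\PP$ is extended to compact metrizable spaces in the \v Cech manner. The extension is homotopy invariant, is exact on compact pairs, and satisfies $\kappa^*(Z,Z')=\tilde\kappa^*(Z/Z')$. It is also {\it continuous}: it turns inverse limits into direct limits.

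\begin{definition}
The {\it support} of a continuous map $u:Z\to S^n$, with $Z$ compact metrizable, is
$$\supp u:=\big\{\kappa\in\PP:\ u^*:\tilde\kappa^n(S^n)\to\tilde\kappa^n(Z)\text{ is nonzero}\big\}.$$
If $X$ is a locally compact subset of a Euclidean space and $f:X\to\rr^n$ is continuous and proper, we set $\supp f:=\supp f^+$, where $f^+:X^+\to S^n$ is the extension to the one-point compactifications. The same definition applies to proper maps into open balls or open cubes.
\end{definition}

We shall use the following results on finite pointed complexes.

\begin{fact}\label{fact}
\begin{enumerate}
\item {\rm(See \cite{Ra}.)} The coefficient ring of $\kappa$ is $\qq$, $\ff_p$, or $\ff_p[v,v^{-1}]$ with $v$ of degree $2(p^\nu-1)$. Over this graded field, homology and cohomology are dual and the K\"unneth isomorphism holds.
\item {\rm(Nilpotence theorem, \cite{DHS}, \cite[Thm.~3]{HS}.)} If $P$ is a finite complex and $u:P\to S^n$ has empty support, then some iterated suspension of some smash power $u^{\wedge N}$ is null-homotopic.\footnote{In \cite{HS} this is stated one prime at a time. Since $u$ is rationally trivial, its stable class has finite order, so only finitely many primes are involved.}
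\item {\rm(\cite{Mi}, see also \cite{Ra}.)} If $\kappa\ne\kappa'$, there is a finite complex which is acyclic for exactly one of $\kappa,\kappa'$. Unless they belong to the same prime, a Moore space will do.
\end{enumerate}
\end{fact}

\begin{lemma}\label{supp}
Let $f:X\to\rr^n$ be proper.
\begin{enumerate}
\item The support is invariant under proper homotopies, and $\supp(f\circ e)\subseteq\supp f$ for every proper $e$. If $f$ is not onto, then $\supp f=\emptyset$.
\item $\supp f=\bigcap_{r>0}\supp f_r$, where $f_r:f^{-1}(\mathring B_r)\to\mathring B_r$ is the restriction of $f$.
\item If $f=(f',f''):X\to\rr^{n'}\times\rr^{n''}$ and $W=\{f''=0\}$, then $\supp f\subseteq\supp(f'|_W)$.
\item $\supp f$ is closed in $\PP$, and $\supp(f\times g)=\supp f\cap\supp g$ for every proper $g$.
\end{enumerate}
\end{lemma}

\begin{proof}
Property 1) is immediate. For 2), note that the collapsing map $S^n\to\mathring B_r^+$ is a homotopy equivalence, and that its composition with $f^+$ factors through $f_r^+$. Since $X^+$ is the inverse limit of the spaces $f^{-1}(\mathring B_r)^+$ as $r\to\infty$, the claim follows from continuity.

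To prove 3), suppose that $\kappa\notin\supp(f'|_W)$, and put $W_\varepsilon:=\{|f''|\le\varepsilon\}$. Since $W^+=\bigcap_\varepsilon W_\varepsilon^+$, continuity gives an $\varepsilon>0$ with $\kappa\notin\supp(f'|_{W_\varepsilon})$. Compose $f^+$ with the homotopy equivalence $S^{n'}\wedge S^{n''}\to S^{n'}\wedge\mathring B_\varepsilon^+$. The result factors as
$$X^+\longrightarrow W_\varepsilon^+\wedge\mathring B_\varepsilon^+\longrightarrow S^{n'}\wedge\mathring B_\varepsilon^+ .$$
The first arrow sends $x$ to $(x,f''(x))$ if $|f''(x)|<\varepsilon$, and to the base point otherwise. The second is an iterated suspension of $(f'|_{W_\varepsilon})^+$. Hence $\kappa\notin\supp f$.

For 4), consider first $u:P\to S^n$ with $P$ a finite complex. If $2(p^\nu-1)>\max\{n,\dim P\}$, the Atiyah--Hirzebruch spectral sequence naturally identifies $K(p,\nu)^n$ with $H^n(\,\cdot\,;\ff_p)$ on $P$ and on $S^n$. Moreover, for all large $p$, a given integral class on $P$ is nonzero mod $p$ exactly when it is rationally nonzero. Therefore $\supp u$ is open and closed.

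In general, $X^+$ is the inverse limit of a sequence of finite pointed polyhedra $P_i$. Up to homotopy, $f^+$ factors through a compatible sequence of pointed maps $u_i:P_i\to S^n$, $i\ge i_0$. By continuity,
\begin{equation}\label{limit}
\supp f=\bigcap_i\supp u_i,
\end{equation}
a decreasing intersection of closed sets. Finally, $(f\times g)^+=f^+\wedge g^+$, so the product formula follows from \eqref{limit} and the K\"unneth isomorphism.
\end{proof}

\begin{lemma}\label{avoid}
Let $f:X\to\rr^n$ be proper, with $\supp f=\emptyset$. Then there are $N,j\ge1$ and a bounded continuous map $g:X^N\times\rr^j\to\rr^{nN+j}$ which differs from $f^{\times N}\times\id_{\rr^j}$ at every point. The integers $N,j$ depend only on the pointed homotopy class of $f^+$.
\end{lemma}

\begin{proof}
Since $\PP$ is compact, some $u_i$ in \eqref{limit} has empty support. By Fact \ref{fact}(2) there are $N,j$ such that, for
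$$W:=X^N\times\rr^{j-1},\qquad k:=f^{\times N}\times\id:W\to\rr^d,\qquad d:=nN+j-1,$$
the pointed map $k^+$ is null-homotopic. This is the only property of $N,j$ that we use.

Identify $(\rr^d)^+$ with the unit sphere of $\rr^d\times\rr$ by
$$\sigma(x):=\frac{(2x,\,1-|x|^2)}{1+|x|^2},\qquad\sigma(\infty):=(0,-1).$$
The null-homotopy gives a continuous map $\gamma:W^+\times\rr\to S^d$ such that $\gamma(w,t)=\sigma(k^+(w))$ for $t\ge1$, and $\gamma(w,t)=(0,-1)$ if $t\le0$ or $w=\infty$. We claim that $g:=-R\gamma$ works for large $R$.

Suppose that $(k(w),t)=-R\gamma(w,t)$. If $t\le0$, this gives $t=R$, which is absurd. If $t\ge1$, the first component gives $k(w)=0$, and then $t=-R$, which is absurd too. So $0\le t\le1$. For $w$ outside some compact set $K\subseteq W$, independent of $R$, the last coordinate of $\gamma(w,t)$ is less than $-1/2$. This would give $t>R/2$, which is impossible if $R>2$. Finally, $|(k(w),t)|<R$ on $K\times[0,1]$ if $R$ is large.
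\end{proof}

\subsection{Regular maps}

\begin{definition}
A usc map $A$ is {\it $\kappa$-regular} if $\kappa\in\supp\pi_A$. We denote the family of these maps by $\A_\kappa$, and we write $\kappa$-$DQ$ for $\A_\kappa$-$DQ$.
\end{definition}

Recall that a usc map $A$ is {\it Cellina continuously approximable} (CCA) if, for every compact $K$, every neighborhood of $\Gr(A|_K)$ contains the graph of a continuous map defined on $K$.

\begin{proposition}\label{regular}
Let $\kappa\in\PP$.
\begin{enumerate}
\item $\A_\kappa$ is a class, and its members have nonempty values.
\item If $\Phi:\rr^k\times\rr^n\sv\rr^n\times\rr^l$ is $\kappa$-regular and has bounded range, then the solution map
$$w\mapsto\{(x,e):(x,e)\in\Phi(w,x)\}$$
is $\kappa$-regular. In particular, $\A_\kappa$ has the fixed point property.
\item Every CCA map is $\kappa$-regular.
\end{enumerate}
\end{proposition}

\begin{proof}
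We use Lemma \ref{supp} throughout. It shows that values are nonempty and that $\A_\kappa$ is closed under products. If $A$ is continuous, $\pi_A$ is a homeomorphism, so $A\in\A_\kappa$.

Let $A,A'\in\A_\kappa$ be composable, and denote the points of $\Gr A\times\Gr A'$ by $(x,y,y',z)$. The maps $(x,y'-sy)$, $0\le s\le1$, form a proper homotopy starting at $\pi_A\times\pi_{A'}$. So $\kappa$ lies in the support of $(x,y'-y)$, hence in the support of the projection of $\{y=y'\}$ on the variable $x$. This projection factors through $\pi_{A'\circ A}$, which proves 1).

For 2), denote the points of $\Gr\Phi$ by $(w,x,x',e)$ and use the proper homotopy $(w,x-sx')$. The set $\{x=x'\}$ is the graph of the solution map, and we conclude as before.

For 3), fix $r$ and let $Z_i$ be the closed $1/i$-neighborhood of $\Gr(A|_{B_r})$ in $B_r\times\rr^m$. Let $Z_i'$ be its part over $\partial B_r$. The projection $(Z_i,Z'_i)\to(B_r,\partial B_r)$ has a continuous section, so it is injective in cohomology. By continuity $\kappa\in\supp(\pi_A)_r$, and $r$ is arbitrary.
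\end{proof}

By the Vietoris--Begle theorem, usc maps whose values are acyclic over $\qq$, or over $\ff_p$, are also regular in the corresponding characteristic.

\section{OPEN MAPPING AND SET-SEPARATION}

\subsection{Open mapping}

\begin{definition}
A map $F:\rr^n\sv\rr^m$ is {\it $\kappa$-open in the direction of $\Gamma$} if there are $\alpha,\beta>0$ such that, for every $a\in(0,\alpha]$, some $\kappa$-regular map $E_a:\rr^m\sv\rr^n$ satisfies
$$E_a(w)\subseteq F^{-1}(w)\cap B_{\beta a}\cap\Gamma\qquad\forall w\in B_a.$$
\end{definition}

Since $E_a$ has nonempty values, this implies the non-punctured inclusion
\begin{equation}\label{open}
B_a\subseteq F(B_{\beta a}\cap\Gamma)\qquad\forall a\in(0,\alpha].
\end{equation}

\begin{theorem}[Open mapping and inverse function]\label{omt}
Let $\Gamma$ be a closed convex cone, and let $\Lambda$ be a $\kappa$-$DQ$ of $F:\rr^n\sv\rr^m$ in the direction of $\Gamma$. If $L\Gamma=\rr^m$ for all $L\in\Lambda$, then $F$ is $\kappa$-open in the direction of $\Gamma$. If moreover $n=m$, so that $\Gamma=\rr^n$, then $\{L^{-1}:L\in\Lambda\}$ is a $\kappa$-$DQ$ of $F^{-1}$.
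\end{theorem}

\begin{proof}
Given $L_0\in\Lambda$, choose $u_0,\dots,u_m\in\Gamma$ such that the points $L_0u_i$ are the vertices of a simplex with $0$ in its interior. For $L$ near $L_0$, every $w\in\rr^m$ can be written uniquely as $\sum c_iLu_i$ with $\min_ic_i=0$. The coefficients are continuous in $(L,w)$ and positively homogeneous in $w$. Let us glue finitely many of the maps $\sum c_iu_i$ by a partition of unity in $L$. We obtain a compact neighborhood $\Lambda'$ of $\Lambda$, a constant $M$ and a continuous map $R$ such that
$$R(L,w)\in\Gamma,\qquad L\,R(L,w)=w,\qquad|R(L,w)|\le M|w|\qquad\forall(L,w)\in\Lambda'\times\rr^m.$$

Set $\beta:=2M$ and $\delta:=\beta a$. Take $a$ so small that $A_\delta$ is defined, $M\rho(\delta)\le1/2$, and $\Lambda'$ contains the closed $\rho(\delta)$-neighborhood of $\Lambda$. Let $P$ and $P'$ be the nearest point projections onto $B_\delta\cap\Gamma$ and $B_a$. The map
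$$\Phi(w,x):=\big\{\big(R(L,P'w-h),L,h\big):(L,h)\in A_\delta(Px)\big\}$$
is $\kappa$-regular and has bounded range. Its first component lies in $B_\delta\cap\Gamma$, because $M(a+\delta\rho(\delta))\le\delta$. By Proposition \ref{regular}(2), its solution map $\Psi_a$ is $\kappa$-regular. If $w\in B_a$ and $(x,L,h)\in\Psi_a(w)$, then $x\in B_\delta\cap\Gamma$, $(L,h)\in A_\delta(x)$, and
$$w=Lx+h\in F(x).$$
So the first component of $\Psi_a$ serves as $E_a$.

If $n=m$, we have $x=L^{-1}w-L^{-1}h$ and $|L^{-1}|\le M$. Hence the maps $w\mapsto\{(L^{-1},-L^{-1}h):(x,L,h)\in\Psi_a(w)\}$ satisfy Definition \ref{dq} for $F^{-1}$, with the modulus $a\mapsto2M^2\rho(\beta a)$.
\end{proof}

\begin{remark}\label{agdq}
An $AGDQ$ is defined as in Definition \ref{dq}, with $A_\delta$ a CCA map on $B_\delta\cap\Gamma$ \cite[Def.~2.2]{PR}. If $\Gamma$ is a closed convex cone, $A_\delta\circ P$ is CCA on $\rr^n$. So such an $AGDQ$ is a $\kappa$-$DQ$ for every $\kappa$. If $\Gamma$ is a convex cone which is not closed and $L\Gamma=\rr^m$ for all $L\in\Lambda$, we may replace $\Gamma$ by the cone generated by the finitely many vectors $u_i$ used above. Therefore \eqref{open} holds for $AGDQ$s. This corrects \cite[Remark 2.1]{PR} and the remark following the open mapping theorem in \cite{AR}.
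\end{remark}

\subsection{Set-separation}

We adapt the terminology of \cite{PR,AR}. Let $0\in\E\subseteq\rr^m$. An {\it $\A$-approximating multi-cone} to $\E$ at $0$ is a family $\mathbf K=\{L\Gamma:L\in\Lambda\}$, where $\Gamma$ is a closed convex cone and $\Lambda$ is an $\A$-$DQ$, in the direction of $\Gamma$, of a map $G$ with $G(\Gamma)\subseteq\E$. It is {\it $0$-ignoring} if $G$ can be chosen with $0\notin G(\Gamma)$. Two convex cones are {\it transversal} if $K_1-K_2=\rr^m$, and {\it strongly transversal} if in addition $K_1\cap K_2\neq\{0\}$. Two sets are {\it locally separated} at $0$ if $0$ is an isolated point of their intersection.

\begin{theorem}\label{sep}
Let $\mathbf K_1,\mathbf K_2$ be $\A_\kappa$-approximating multi-cones to $\E_1,\E_2$ at $0$, and let all pairs $(K_1,K_2)\in\mathbf K_1\times\mathbf K_2$ be transversal. Then $\E_1,\E_2$ are not locally separated at $0$ in either of the following cases:
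\begin{itemize}
\item[\rm(i)] there is a linear form $\mu$ which takes a positive value on each of the cones $K_1\cap K_2$;\footnote{This form of the hypothesis is Sussmann's \cite{S08}. For single cones it amounts to strong transversality.}
\item[\rm(ii)] $\mathbf K_1$ is $0$-ignoring.
\end{itemize}
\end{theorem}

\begin{proof}
Let $(G_i,\Gamma_i,\Lambda_i)$ generate $\mathbf K_i$, and let $V$ be a neighborhood of $0$. Replacing each value $G_i(u)$ by $G_i(u)\cap V$ does not affect $\Lambda_i$. So it suffices to find a nonzero point of $G_1(\Gamma_1)\cap G_2(\Gamma_2)$.

In case (ii), \eqref{open} shows that $G_1(u_1)-G_2(u_2)$ contains $0$ for some $(u_1,u_2)\in\Gamma_1\times\Gamma_2$. The resulting common point is nonzero.

In case (i), consider
$$F(u_1,u_2,s):=\{(y_1-y_2,\ \mu y_1-s):y_i\in G_i(u_i)\}$$
in the direction of $\Gamma_1\times\Gamma_2\times[0,\infty)$. The linear maps $(L_1u_1-L_2u_2,\mu L_1u_1-s)$ form a $\kappa$-$DQ$ of $F$. Each of them maps this cone onto $\rr^m\times\rr$. Indeed, the first component can be prescribed by transversality, and $\mu L_1u_1$ can then be made arbitrarily large by adding a common vector of $K_1$ and $K_2$. Hence $F$ attains $(0,a)$ for some $a>0$, which gives $y_1=y_2$ and $\mu y_1\ge a$.
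\end{proof}

Thus, in a Maximum Principle proved by separating a $QDQ$ cone to the reachable set from a cone to the target, the latter may be taken in any characteristic.

\subsection{The converse}

\begin{theorem}\label{classes}
For a class $\A$ the following conditions are equivalent.
\begin{itemize}
\item[\rm(a)] Whenever $\{\id\}$ is an $\A$-$DQ$ of $F$, the range of $F$ contains a punctured neighborhood of $0$.
\item[\rm(b)] Inclusion \eqref{open} holds for some $\alpha,\beta>0$ whenever $\Lambda$ is an $\A$-$DQ$ of $F$ in the direction of a closed convex cone $\Gamma$, with $L\Gamma=\rr^m$ for all $L\in\Lambda$.
\item[\rm(c)] Two sets with strongly transversal $\A$-approximating cones are never locally separated.
\item[\rm(d)] $\A$ has the fixed point property.
\item[\rm(e)] $\A\subseteq\A_\kappa$ for some $\kappa\in\PP$.
\end{itemize}
\end{theorem}

\begin{proof}
Theorems \ref{omt} and \ref{sep} show that (e) implies (a), (b) and (c). Clearly (b) implies (a).

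Suppose that (d) fails, and let $\Phi:\rr^n\sv\rr^n$ in $\A$ have bounded range and no fixed point. The map
$$F(x,t):=\bigcup_{0<\delta<1}\big\{(x-\delta^2y,\,t):y\in\Phi(x/\delta^2)\big\}$$
has $\{\id\}$ as an $\A$-$DQ$, with remainders $h=(-\delta^2y,0)$. Its range misses the line $\ell:=\{0\}\times\rr$, so (a) fails. The sets $F(\rr^{n+1})\cup\{0\}$ and $\ell$ meet only at $0$, and have the strongly transversal approximating cones $\rr^{n+1}$ and $\ell$. So (c) fails as well.

Finally, suppose that (e) fails. Then the closed sets $\supp\pi_A$, $A\in\A$, have empty intersection. By compactness, finitely many of them have empty intersection. The product $A\in\A$ of the corresponding maps satisfies $\supp\pi_A=\emptyset$. Lemma \ref{avoid} gives a map $A'=A^{\times N}\times\id\in\A$ and a bounded continuous $g$ with $g(x,y)\neq x$ on $\Gr A'$. The map $x\mapsto g(\{x\}\times A'(x))$ is in $\A$, has bounded range and has no fixed point. So (d) fails.
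\end{proof}

\section{EXAMPLES}

We call a set-valued map {\it tame} if its graph is closed and semialgebraic.

\begin{example}[Conical maps]\label{cone}
Let $Y\subset\rr^m$ be a nonempty compact semialgebraic set, and let $\phi:Y\to S^{n-1}$ be continuous and semialgebraic. Define a tame usc map $F_\phi:\rr^n\sv\rr^m$ by
$$F_\phi(0):=\{0\},\qquad F_\phi(x):=|x|^2\,\phi^{-1}(x/|x|)\quad(x\ne0).$$
Its graph is the open cone over $Y$. The compactification of $\pi_{F_\phi}$, and that of its restriction over any ball $\mathring B_r$, is the unreduced suspension of $\phi$. So all these maps have the same support as $\phi$.

{\it If $\kappa\in\supp\phi$, then $F_\phi$ is $\kappa$-regular and $\{0\}$ is a $\kappa$-$DQ$ of $F_\phi$. Otherwise $F_\phi$ has no $\kappa$-$DQ$ at all.} For the first claim, take $A_\delta:=\{0\}\times F_\phi$. For the second, a $\kappa$-$DQ$ yields a $\kappa$-regular map $x\mapsto\{Lx+h:(L,h)\in A_\delta(x)\}$ whose graph over $B_\delta$ lies in $\Gr F_\phi$. Parts 1) and 2) of Lemma \ref{supp} then give $\kappa\in\supp\phi$.

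For instance, the support of $z\mapsto z^2$ on the circle consists of the characteristics in which $2$ is invertible. The collapsing map $\rr P^2\to S^2$, in a semialgebraic model, has the complementary support. Each of the two corresponding maps has derivative zero in some characteristic, but there is no characteristic in which both are differentiable. By Remark \ref{agdq}, neither has an $AGDQ$.
\end{example}

Any two characteristics can be told apart in this way.

\begin{proposition}\label{apart}
If $\kappa\neq\kappa'$, there are maps $\phi,\phi'$ as in Example \ref{cone} with disjoint supports, such that $\kappa\in\supp\phi$ and $\kappa'\in\supp\phi'$.
\end{proposition}

\begin{proof}
By Fact \ref{fact}(3) we may assume that some finite complex $V$ is acyclic for $\kappa'$ but not for $\kappa$. We work in the stable category, with sphere $\mathbb S$ and Spanier--Whitehead duality $D$. Consider the evaluation $e:DV\wedge V\to\mathbb S$. The identity of $V$ factors through $\id_V\wedge e$. By the K\"unneth isomorphism, $e$ is therefore nonzero exactly in those characteristics for which $V$ is not acyclic.

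Let $c:\mathbb S\to C$ be the map to the cofiber of $e$. In every characteristic the homology of $\mathbb S$ is one-dimensional, so exactly one of $e_*,c_*$ is nonzero. Hence $e$ and $Dc:DC\to\mathbb S$ have complementary supports. After enough suspensions, both are represented by maps from finite polyhedra to spheres. Simplicial approximation makes these maps semialgebraic.
\end{proof}

\begin{corollary}
The maximal classes with the fixed point property are exactly the classes $\A_\kappa$, $\kappa\in\PP$, and these are pairwise distinct.
\end{corollary}

\begin{proof}
Each $\A_\kappa$ has the fixed point property, and by Theorem \ref{classes} every class with that property lies in some $\A_\kappa$. By Proposition \ref{apart}, $\A_\kappa\subseteq\A_{\kappa'}$ only if $\kappa=\kappa'$.
\end{proof}

\begin{example}[Inverse functions]
The function $F(x)=x+2x^2\sin(1/x)$, $F(0)=0$, has the $QDQ$ $\{1\}$. By Theorem \ref{omt}, $\{1\}$ is a $\kappa$-$DQ$ of $F^{-1}$ for every $\kappa$. However, $F^{-1}$ has no $QDQ$. A $QDQ$ would give a continuous right inverse of $F$ on some interval $[-\delta,\delta]$, with small values. This right inverse would be monotone and would vanish at $0$, so $F$ would be injective near $0$. But $F'$ changes sign in every neighborhood of $0$.
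\end{example}

\section{ARBITRARY DIFFERENTIATION THEORIES}

We now make no assumption on the way differentials are defined. A set $\Lambda$ of linear maps is called {\it surjective} if all its elements are onto.

\begin{definition}
A {\it differentiation theory} $\D$ assigns to every $F:\rr^n\sv\rr^m$, $n,m\geq1$, a possibly empty family $\D(F)$ of nonempty compact subsets of $\Lin(\rr^n,\rr^m)$, subject to the following rules.
\begin{itemize}
\item[(D1)] If $F$ is single-valued and continuous, every $QDQ$ of $F$ belongs to $\D(F)$.
\item[(D2)] If $\Lambda_F\in\D(F)$ and $\Lambda_G\in\D(G)$, then $\Lambda_F\times\Lambda_G\in\D(F\times G)$.
\item[(D3)] If moreover $G\circ F$ is defined, then $\Lambda_G\circ\Lambda_F\in\D(G\circ F)$.
\item[(D4)] If $\D(F)$ has a surjective element, there are $\alpha,\beta>0$ such that $B_a\setminus\{0\}\subseteq F(B_{\beta a})$ for all $a\in(0,\alpha]$.
\end{itemize}
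\end{definition}

By Proposition \ref{calculus} and Theorem \ref{omt}, the $\kappa$-$DQ$s form a differentiation theory, which we denote by $\D_\kappa$.

\begin{theorem}\label{main}
For every differentiation theory $\D$ there is a characteristic $\kappa$ such that, for every tame map $F$ and every $\Lambda\in\D(F)$:
\begin{itemize}
\item[\rm(i)] if $\Lambda$ is surjective, then $F$ is $\kappa$-open;
\item[\rm(ii)] the convex hull $\co\Lambda$ is a $\kappa$-$DQ$ of $F$.
\end{itemize}
\end{theorem}

We shall use Hardt's triviality theorem \cite[Thm.~9.3.2]{BCR}: the target of a continuous semialgebraic map has a finite semialgebraic partition such that the map is a trivial bundle over each piece, compatibly with finitely many given semialgebraic subsets of the source. The pieces can be taken path connected.

\subsection{The characteristic of a theory}

\begin{proof}[Proof of Theorem \ref{main}(i)]
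In this proof $\|\cdot\|$ denotes the maximum norm.

{\it Step 1: a closed subset of $\PP$ attached to each tame map.} Let $F:\rr^n\sv\rr^m$ be tame. For $t>0$ and $b\ge1$ put
$$X_{t,b}(F):=\{(x,y)\in\Gr F:\ \|x\|\le bt,\ \|y\|<t\},\qquad f_{t,b}(x,y):=y/t.$$
The map $f_{t,b}:X_{t,b}(F)\to(-1,1)^m$ is proper. Apply Hardt's theorem to the family of compact pairs obtained by replacing $\|y\|<t$ with $\|y\|\le t$ and with $\|y\|=t$. The set of parameters splits into finitely many path connected semialgebraic pieces. Over each piece, the maps $f_{t,b}^+$ are pointed homotopic, up to homeomorphisms of their domains.

For each $b$, exactly one piece contains $(t,b)$ for all small $t$. By semialgebraicity, this piece is the same for all large $b$. Call it $\Omega(F)$, and let $\Sigma(F)$ be the common support of the maps $f_{t,b}$, $(t,b)\in\Omega(F)$. By Lemma \ref{supp}(4), $\Sigma(F)$ is closed and
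\begin{equation}\label{sigma}
\Sigma(F_1\times F_2)=\Sigma(F_1)\cap\Sigma(F_2).
\end{equation}

If $\kappa\in\Sigma(F)$, then $F$ is $\kappa$-open. Indeed, fix a large $b$ and, for small $a$, let $t:=2a$. Choose a homeomorphism $\psi:\rr^m\to(-t,t)^m$ which is the identity on $[-a,a]^m$. Then $E_a(w):=\{x:(x,\psi(w))\in X_{t,b}(F)\}$ is $\kappa$-regular and has the required properties.

{\it Step 2: if $F$ is tame and $\D(F)$ has a surjective element, then $\Sigma(F)\ne\emptyset$.} Suppose that $\Sigma(F)=\emptyset$. After identifying $(-1,1)$ with $\rr$, Lemma \ref{avoid} applies to all the maps $f_{t,b}$, $(t,b)\in\Omega(F)$, with the same $N$ and $j$. Set $G:=F^{\times N}\times\id_{\rr^j}$. By (D1) and (D2), $\D(G)$ has a surjective element $\Lambda_G$. Moreover, $X_{t,b}(G)$ is naturally identified with $X_{t,b}(F)^N\times(-t,t)^j$.

Thus, for each $(t,b)\in\Omega(F)$, there are $t'<t$ and a continuous map $g$ on $X_{t,b}(G)$ such that $\|g\|\le t'$ and $g(x,y)\ne y$. Let $\zeta$ be a continuous function with values in $[0,1]$, equal to $1$ on $\{\|y\|\le t'\}$ and compactly supported in $\{\|y\|<t\}$. Define $h:=-\zeta(y)g(x,y)$ on $X_{t,b}(G)$, and $h:=0$ on the rest of the closed set $\Gr G\cap\{\|x\|\le bt\}$. After extension we have a continuous map $h$ on the whole space such that
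\begin{equation}\label{push}
\|h\|\le t,\qquad y+h(x,y)\neq0\quad\text{whenever }y\in G(x),\ \|x\|\le bt.
\end{equation}
Indeed, $y+h=y-g$ if $\|y\|\le t'$, and $\|y\|>\|h\|$ otherwise.

For all large integers $i$, choose $t_i$ with $(t_i,i^2)\in\Omega(F)$, in such a way that the numbers $s_i:=it_i$ satisfy $s_{i+1}<s_i/4$. Let $h_i$ satisfy \eqref{push} for $(t,b)=(t_i,i^2)$. Let $\zeta_i:\rr\to[0,1]$ be continuous and supported in $[s_i/2,2s_i]$, with $\zeta_i(s_i)=1$. Define
$$H(x,y,s):=\Big(y+\sum_i\zeta_i(s)h_i(x,y),\ s\Big).$$
The supports of the $\zeta_i$ are disjoint, and $\|\zeta_i(s)h_i\|\le2|s|/i$. So $H$ is continuous, and it is differentiable at the origin with differential $(x,y,s)\mapsto(y,s)$. By (D1)--(D3), the map
$$\tilde G(x,s):=H\big(\{x\}\times G(x)\times\{s\}\big)$$
has the surjective differential $\Lambda_G\times\{1\}$. By (D4) there is a constant $c$ such that, for large $i$, we have $(0,s_i)\in\tilde G(x,s)$ for some $(x,s)$ with $\|x\|\le cs_i$. Necessarily $s=s_i$, and $y+h_i(x,y)=0$ for some $y\in G(x)$. For $i\ge c$ we have $\|x\|\le i^2t_i$, which contradicts \eqref{push}.

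{\it Step 3: conclusion.} The tame maps having a surjective differential in $\D$ are closed under products. By Step 2 and \eqref{sigma}, their sets $\Sigma(F)$ have the finite intersection property. Since $\PP$ is compact, these sets have a common point $\kappa$. By Step 1, this $\kappa$ satisfies (i).
\end{proof}

\subsection{Recovering the differential}

The axioms do not say that $\Lambda$ approximates $F$ in any sense. To prove that it does, we compose with a map that vanishes wherever $y$ is far from $(\co\Lambda)x$, and yet preserves the surjectivity of the differential. Such a map exists because a $QDQ$ need not be a singleton.

\begin{lemma}\label{test}
Let $Q\subset\Lin(\rr^n,\rr^m)$ be a convex polytope and let $\varepsilon>0$. Define $g:\rr^n\times\rr^m\to\rr^n$ by $g(0,y):=0$ and
$$g(x,y):=\max\Big\{0,\ 1-\frac{d(y,Qx)^2}{\varepsilon^2|x|^2}\Big\}\,x\qquad(x\neq0).$$
Then $g$ is continuous and semialgebraic. It has a $QDQ$ $\Lambda_g$ such that $x'\mapsto T(x',Lx')$ is invertible for all $T\in\Lambda_g$ and $L\in Q$.
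\end{lemma}

\begin{proof}
The first assertion is clear. For $z=(x,y)\ne0$, let $q$ be the point of the convex set $Qx$ nearest to $y$, and put
$$v:=\frac{y-q}{\max\{|y-q|,\,\varepsilon|x|\}^2}.$$
Both $q$ and $v$ are continuous on $\{z\ne0\}$. Define a linear map $N_z:\rr^n\times\rr^m\to\rr^n$ by $N_z:=0$ if $x=0$, and otherwise by
$$N_z(x',y'):=\Big(\langle v,y'\rangle-\langle v,q\rangle\frac{\langle x,x'\rangle}{|x|^2}\Big)\,x.$$
Since $|v||x|\le1/\varepsilon$ and $|q|\le|x|\max_{L\in Q}|L|$, the map $z\mapsto N_z$ is bounded, and it is continuous on $\{z\neq0\}$. Writing $\pi(x',y'):=x'$, we have
$$(\pi-N_z)z=\big(1-\langle v,y-q\rangle\big)x=g(z).$$

Let $\Lambda_g$ be the closure of $\{\pi-\theta N_z:\ z\ne0,\ 0\le\theta\le1\}$. Set $\theta_\delta(z):=\min\{1,|z|/\delta^2\}$ and
$$L_\delta(z):=\pi-\theta_\delta(z)N_z,\qquad h_\delta(z):=(\theta_\delta(z)-1)N_zz.$$
These maps are continuous everywhere, $L_\delta(z)\in\Lambda_g$, and $g(z)=L_\delta(z)z+h_\delta(z)$. Also $|h_\delta|\le\delta^2$, because $|N_zz|\le|x|$. So $\Lambda_g$ is a $QDQ$ of $g$.

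Let $L\in Q$. The map $x'\mapsto(\pi-\theta N_z)(x',Lx')$ differs from the identity by a map of rank at most one, and its determinant is
$$1-\theta\langle v,Lx-q\rangle.$$
Since $q$ is the projection of $y$ onto $Qx$, we have $\langle y-q,Lx-q\rangle\le0$. So the determinant is at least $1$, and this inequality passes to the closure.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Let $\kappa$ satisfy (i). Let $F:\rr^n\sv\rr^m$ be tame, $\Lambda\in\D(F)$, and $C:=\co\Lambda$. Fix $\varepsilon>0$ and a convex polytope $Q\supseteq C$ contained in the $\varepsilon$-neighborhood of $C$. Consider the closed semialgebraic set
$$S:=\{(x,y)\in\Gr F:\ d(y,Qx)\le\varepsilon|x|\},$$
on which $|y|=O(|x|)$. We shall prove that $S$ is, near the origin, the graph of a $\kappa$-regular map.

Put $S_r:=S\cap\{|x|\le r\}$ and $Y:=S\cap\{|x|=r\}$. By Hardt's theorem we can choose $r>0$ so that $S_r\setminus\{0\}$ is homeomorphic to $Y\times(0,r]$, with second coordinate $|x|$. If $Y\ne\emptyset$, it follows that $S_r$ is a cone over $Y$, hence contractible, and that $Y$ is a deformation retract of $S_r\setminus\{0\}$.

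With $g$ as in Lemma \ref{test}, define
$$\hat F(x,u):=\{(g(x,y),\,u-y):y\in F(x)\},\qquad(x,u)\in\rr^n\times\rr^m.$$
This map is tame, since $(w,w')\in\hat F(x,u)$ means that $u-w'\in F(x)$ and $w=g(x,u-w')$. By (D1)--(D3), the linear maps
$$(x',u')\mapsto\big(T(x',Lx'),\,u'-Lx'\big),\qquad T\in\Lambda_g,\ L\in\Lambda,$$
form an element of $\D(\hat F)$. They are invertible by Lemma \ref{test}. Hence $\hat F$ is $\kappa$-open.

Restrict the corresponding maps $E_a$ to the points $(w,0)$, with $a$ small. We obtain a $\kappa$-regular map $E:\rr^n\sv\rr^n\times\rr^m$ such that
$$y\in F(x),\qquad g(x,y)=w,\qquad|x|\le r\qquad\text{for all }w\in B_a,\ (x,y)\in E(w).$$
Let $Z$ and $Z'$ be the parts of $\Gr E$ over $B_a$ and $\partial B_a$. By Lemma \ref{supp}(2), the projection $(Z,Z')\to(B_a,\partial B_a)$ is nonzero on $\kappa^n$. The coboundary $\tilde\kappa^{n-1}(\partial B_a)\to\kappa^n(B_a,\partial B_a)$ is an isomorphism. By naturality, the map $w/|w|:Z'\to S^{n-1}$ is nonzero on $\tilde\kappa^{n-1}$.

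On $Z'$ we have $g(x,y)=w\ne0$. By the definition of $g$, this forces $(x,y)\in S_r\setminus\{0\}$ and $x/|x|=w/|w|$. Thus $Y\neq\emptyset$, and the map $Z'\to S^{n-1}$ factors through $x/|x|:S_r\setminus\{0\}\to S^{n-1}$. Up to homotopy, it then factors through $x/|x|:Y\to S^{n-1}$. So this last map is nonzero on $\tilde\kappa^{n-1}$.

Since $S_r$ is contractible, the coboundary $\tilde\kappa^{n-1}(Y)\to\kappa^n(S_r,Y)$ is an isomorphism. Hence the projection $(S_r,Y)\to(B_r,\partial B_r)$ is nonzero on $\kappa^n$. Let $\psi:\rr^n\to\mathring B_r$ be a homeomorphism which is the identity on $B_{r/2}$. We have shown that
$$E^\varepsilon(x):=\{y:(\psi(x),y)\in S\}$$
is $\kappa$-regular. For $|x|\le\delta\le r/2$ and $y\in E^\varepsilon(x)$, we have $y\in F(x)$ and $d(y,Cx)\le2\varepsilon\delta$. As $\varepsilon$ is arbitrary, Proposition \ref{calculus}(3) shows that $C$ is a $\kappa$-$DQ$ of $F$.
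\end{proof}

\subsection{Consequences}

For a differentiation theory $\D$, let $[\D]$ be the set of pairs $(F,\Lambda)$ with $F$ tame and $\Lambda\in\D(F)$ convex.

\begin{corollary}[Classification]
Every $[\D]$ is contained in some $[\D_\kappa]$, and no $[\D]$ contains $[\D_\kappa]\cup[\D_{\kappa'}]$ with $\kappa\ne\kappa'$. Hence the maximal sets $[\D]$ are exactly the sets $[\D_\kappa]$, and they are in bijection with $\PP$. In particular, there is no largest differentiation theory.
\end{corollary}

\begin{proof}
The first assertion is Theorem \ref{main}(ii). Suppose that $[\D]\supseteq[\D_\kappa]\cup[\D_{\kappa'}]$, and take $\phi,\phi'$ as in Proposition \ref{apart}. Then $\{0\}$ is a $\D$-differential of both $F_\phi$ and $F_{\phi'}$, hence a $\kappa''$-$DQ$ of both for some $\kappa''$. By Example \ref{cone}, $\kappa''\in\supp\phi\cap\supp\phi'=\emptyset$, a contradiction.
\end{proof}

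For single-valued tame maps, convex $QDQ$s cannot be improved upon at all.

\begin{corollary}
Let $F$ be single-valued, continuous and semialgebraic. If $\Lambda\in\D(F)$ for some differentiation theory $\D$, then $\co\Lambda$ is a $QDQ$ of $F$.
\end{corollary}

\begin{proof}
By Theorem \ref{main}, the condition in Proposition \ref{calculus}(3) holds for $C=\co\Lambda$ with some $E\in\A_\kappa$. Since $E$ has nonempty values, $E=F$ on $B_\delta$. So the condition holds for the class of continuous maps.
\end{proof}

\begin{remark}
Theorem \ref{main} also covers the differentials that generate approximating cones. Suppose that $\D$ is defined for direction sets too, and obeys rules 1) and 2) of Proposition \ref{calculus}. Let $\{L\}$ be a differential of a tame map $F$ in the direction of a closed convex semialgebraic cone $\Gamma$. The projection $P_\Gamma$ onto $\Gamma$ has the unit ball as a $QDQ$, by Proposition \ref{calculus}(3). Hence $\{0\}$ is a differential of the tame map $(F-L)\circ P_\Gamma$, and therefore a $\kappa$-$DQ$ of it. It follows that $\{L\}$ is a $\kappa$-$DQ$ of $F$ in the direction of $\Gamma$.
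\end{remark}

We end with the comparison with the coderivative calculus. Let $\eta:S^3\to S^2$ be the Hopf map between the unit spheres. Define $\mathcal H:\rr^4\to\rr^3$ by $\mathcal H(0):=0$ and $\mathcal H(x):=|x|\,\eta(x/|x|)$.

\begin{corollary}
The map $\mathcal H$ is Lipschitz and semialgebraic, and it satisfies Mordukhovich's criterion $\ker D^*\mathcal H(0)=\{0\}$. No differentiation theory assigns a surjective differential to it.
\end{corollary}

\begin{proof}
At every $x\ne0$, the singular values of $D\mathcal H(x)$ are $1,2,2$. So $\mathcal H$ is Lipschitz, and any segment from $\mathcal H(x)$ to a point $y$ which avoids the origin lifts to a path from $x$ of no greater length. If the segment contains the origin, every $x'\in\mathcal H^{-1}(y)$ satisfies $|x-x'|\le|x|+|y|=|\mathcal H(x)-y|$. Thus $\mathcal H(x+B_r)\supseteq\mathcal H(x)+B_r$ for all $x$ and $r$. By \cite{Mo}, this openness at a linear rate implies the coderivative condition.

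Suppose that $\mathcal H$ has a surjective differential in some theory. By Theorem \ref{main}(i), it is $\kappa$-open for some $\kappa$. By parts 1) and 2) of Lemma \ref{supp}, $\kappa$ then lies in the support of the restriction of $\mathcal H$ over a small open ball. The compactification of this restriction is a map $S^4\to S^3$. But $\tilde\kappa^3(S^4)=0$, because the coefficients of $\kappa$ vanish in odd degrees. This is a contradiction.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AR} F. Angrisani and F. Rampazzo, {\it Quasi Differential Quotients}, arXiv preprint, July 2021.

\bibitem{Ba} P. Balmer, {\it Spectra, spectra, spectra -- tensor triangular spectra versus Zariski spectra of endomorphism rings}, Algebr. Geom. Topol. 10 (2010).

\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, {\it Real Algebraic Geometry}, Springer, 1998.

\bibitem{Br} A. Bressan, {\it On the intersection of a Clarke cone with a Boltyanskii cone}, SIAM J. Control Optim. 45 (2007).

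\bibitem{DHS} E. S. Devinatz, M. J. Hopkins and J. H. Smith, {\it Nilpotence and stable homotopy theory I}, Ann. of Math. 128 (1988), 207--241.

\bibitem{EM} S. Eilenberg and D. Montgomery, {\it Fixed point theorems for multi-valued transformations}, Amer. J. Math. 68 (1946), 214--222.

\bibitem{Go} L. G\'orniewicz, {\it Topological Fixed Point Theory of Multivalued Mappings}, 2nd ed., Springer, 2006.

\bibitem{HS} M. J. Hopkins and J. H. Smith, {\it Nilpotence and stable homotopy theory II}, Ann. of Math. 148 (1998), 1--49.

\bibitem{Me} J.-F. Mertens, {\it Stable equilibria -- a reformulation}, Parts I and II, Math. Oper. Res. 14 (1989) and 16 (1991).

\bibitem{Mi} S. A. Mitchell, {\it Finite complexes with $A(n)$-free cohomology}, Topology 24 (1985).

\bibitem{Mo} B. S. Mordukhovich, {\it Complete characterization of openness, metric regularity, and Lipschitzian properties of multifunctions}, Trans. Amer. Math. Soc. 340 (1993), 1--35.

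\bibitem{MPR} M. Motta, M. Palladino and F. Rampazzo, {\it Minimizers that are not impulsive minimizers and higher order abnormality}, arXiv:2603.11302, 2026.

\bibitem{PR} M. Palladino and F. Rampazzo, {\it A geometrically based criterion to avoid infimum gaps in optimal control}, J. Differential Equations 269 (2020). Numbering as in arXiv:1909.05385.

\bibitem{Pa} S. Park, {\it On multimap classes in the KKM theory}, RIMS K\^oky\^uroku 2114.

\bibitem{Ra} D. C. Ravenel, {\it Nilpotence and Periodicity in Stable Homotopy Theory}, Ann. of Math. Studies 128, Princeton University Press, 1992.

\bibitem{SSST} T. Schick, R. S. Simon, S. Spie\.z and H. Toru\'nczyk, {\it A parameterized version of the Borsuk--Ulam theorem}, Bull. London Math. Soc. 43 (2011); arXiv:0709.1774.

\bibitem{S00} H. J. Sussmann, {\it New theories of set-valued differentials and new versions of the maximum principle of optimal control theory}, in Nonlinear Control in the Year 2000, Springer, 2000.

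\bibitem{S02} H. J. Sussmann, {\it Warga derivate containers and other generalized differentials}, Proc. 41st IEEE Conference on Decision and Control, 2002.

\bibitem{S08} H. J. Sussmann, {\it Generalized differentials, variational generators, and the maximum principle with state constraints}, Lecture Notes in Math. 1932, Springer, 2008, 221--287.

\end{thebibliography}

\end{document}
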